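\documentclass[11pt,letterpaper]{article}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\title{Quantum Stochastic Linear Bandits Have Minimax Regret $\Theta(d^{3/2}\log(1+T/d^{3/2}))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wan et al.\ showed that quantum reward oracles reduce the regret of $d$-dimensional stochastic linear bandits over $T$ rounds to $O(d^2\log^{5/2}T)$. Later work reached $O(d^{3/2}\log T\log(dT))$. In this paper, we give an algorithm with expected regret $O(d^{3/2}\log(1+T/d^{3/2}))$ on every compact action set. This matches a lower bound of Liu, Li and Lui up to a universal constant for all $d\ge2$ and $T\ge1$. For $K$ actions we obtain $O(d\sqrt{\log K\log d}\,\log T)$. We also show that the best regret achievable with probability $1-\delta$ is $\Theta(d^{3/2}\log T+d\log(1/\delta)\log T/\log\log T)$ when $\delta\le1/T$ and $d\log(1/\delta)\le\sqrt T$. In particular, the usual analysis through an event of probability $1-1/T$ cannot give the optimal expected regret.
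\end{abstract}

\section{Introduction}
Bandit problems describe a learner who must earn rewards while finding out which actions are good. In the stochastic linear bandit, the learner knows a compact action set $A\subseteq\R^d$. Action $x$ has mean reward $\mu(x)=x^\top\theta^*\in[0,1]$, where $\theta^*\in\R^d$ is unknown. Let $x^*$ be an optimal action and let $\Delta(x)=\mu(x^*)-\mu(x)$ be the gap of $x$. A learner who plays $x_1,\dots,x_T$ has regret
\[
R(T)=\sum_{t=1}^T\Delta(x_t).
\]
Under the \emph{bounded value} assumption all rewards lie in $[0,1]$. Under the \emph{bounded variance} assumption their variances are at most a known $\sigma^2$, where we take $\sigma\ge1$. With classical feedback the minimax regret is $\widetilde\Theta(d\sqrt T)$~\cite{APS,DHK}.

Wan, Zhang, Li, Zhang and Sun~\cite{Wan} introduced quantum stochastic linear bandits (QSLB). There, playing an action buys one query to a unitary that encodes its reward distribution. For bounded values they proved expected regret $O(d^2\log^{5/2}T)$, and $O(n\log T)$ in the $n$-armed case. They asked about the dependence on $n$ and $d$ and about matching lower bounds.

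Liu, Li and Lui~\cite{LLL1} settled the $n$-armed case at $\Theta(n\log(1+T/n))$, and Hu et al.~\cite{Hu} treated bounded variance. For QSLB, the kernel analyses of Dai et al.~\cite{Dai} and Hikima et al.~\cite{Hikima} lowered the dimension factor to $d^{3/2}$. Phased elimination gives $O(d^{3/2}\log T\log(dT))$ on finite sets of any size~\cite{LLL1}, and Wu, Tan and Wang~\cite{WTW} extended that approach to compact sets and heavy tails. Liu, Li and Lui~\cite{LLL2} proved the lower bound $\Omega(d^{3/2}\log(1+T/d^{3/2}))$. These works determine the exponent of $d$. The dependence on $T$ remained between $\log T$ and $\log^2T$, even in fixed dimension.

\paragraph{Contributions.}
We determine the minimax expected regret of QSLB up to a universal constant. Our algorithm needs neither the horizon nor bounds on the norms of $x$ and $\theta^*$. It also improves the known bounds for bounded variance and for finite action sets. For high-probability guarantees we prove a new upper bound and a new lower bound, which identify a different optimal rate. Table~\ref{tab:main} lists the results.

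\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Setting & Reference & Regret\\ \hline\hline
General $A$, expected & \cite{Wan} & $O(d^2\log^{5/2}T)$\\
 & \cite{Hikima}, see \cite{LLL1} & $O(d^{3/2}\log^{3/2}T\log(dT))$\\
 & \cite{LLL2} & $\Omega(d^{3/2}\log(1+T/d^{3/2}))$\\
 & Theorem~\ref{thm:main} & $O(d^{3/2}\log(1+T/d^{3/2}))$\\ \hline
Bounded variance, expected & \cite{Hu} & $O(\sigma d^2\log^{5/2}T)$\\
 & \cite{WTW} & $\widetilde O(d^{3/2})$ for constant $\sigma$\\
 & Theorem~\ref{thm:var} & $O(\sigma d^{3/2}\log(1+T/(\sigma d^{3/2})))$\\ \hline
$K$ actions, expected & \cite{LLL2} & $O(d\min\{\sqrt d,\sqrt{\log(KT)}\}\log T\log(dT))$\\
 & Theorem~\ref{thm:finite} & $O(d\min\{\sqrt d,\sqrt{\log K\log d}\}\log(1+T/d))$\\ \hline
General $A$, probability $1-\delta$ & \cite{Wan} & $O(d^2\log^{3/2}T\log(d\log(T)/\delta))$\\
 & Theorem~\ref{thm:hp} & $O(d^{3/2}\log T+d\log(1/\delta)\log T/\log\log T)$\\
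 & Theorem~\ref{thm:lower} & $\Omega(d\log(1/\delta)\log T/\log\log T)$\\ \hline
\end{tabular}
\caption{Regret of QSLB. Rewards have bounded values unless stated otherwise.}
\label{tab:main}
\end{table}

Technically, elimination algorithms pay one logarithm for the number of accuracy scales and a second one to make each scale reliable with probability $1-1/T$. We let every stage fail with constant probability and never eliminate an action. Each action carries a \emph{width}, which tracks its gap and changes by at most a constant factor per stage. A failed stage therefore does bounded damage, and later stages repair it. A single potential measures the damage, and its second moment stays bounded for all time.

Several ingredients come from earlier work. Weighted least squares on quantum estimates is from~\cite{Wan}. Estimating $O(d)$ design points to accuracy $\epsilon/\sqrt d$ is from~\cite{LLL1}. Rescaling actions by estimated gaps is related to inverse gap weighting~\cite{AL,Zhu}. Replacing a union bound by a random walk that drifts back after errors is the idea behind noisy binary search~\cite{FRPU}. The main new steps are the width update with its potential, and the instance used for the high-probability lower bound.

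\section{Preliminaries of Quantum Bandits}
\paragraph{Basics.}
Logarithms are natural unless a base is shown, and all constants hidden in our results are universal. We assume that $A$ spans $\R^d$. Otherwise we work in its span, which only improves our upper bounds because $B\log(1+T/B)$ increases with $B$.

\paragraph{Quantum reward oracle.}
We use the model of~\cite{Wan}. Each action $x$ has a finite probability space $(\Omega_x,P_x)$, a reward $y^x\colon\Omega_x\to\R$ with mean $\mu(x)$, and a unitary
\[
\cO_x\colon|0\rangle\mapsto\sum_{\omega\in\Omega_x}\sqrt{P_x(\omega)}\,|\omega\rangle|y^x(\omega)\rangle .
\]
In round $t$ the learner selects $x_t$ classically and makes at most one query to $\cO_{x_t}$ or $\cO_{x_t}^\dagger$. Between rounds it may keep quantum memory and apply any operation that does not depend on the instance.

\paragraph{Quantum Monte Carlo method.}
Our algorithm for general action sets needs only the following quantum subroutine.

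\begin{lemma}[\cite{Mon,KO}]\label{lem:qmc}
There is a universal constant $C_1$ with the following property. For $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, an algorithm $\mathrm{QMC}(\cO_x,\epsilon,\delta)$ returns $v$ with $\Pr(|v-\mu(x)|>\epsilon)\le\delta$. It makes at most $\frac{C_1}{\epsilon}\log\frac1\delta$ queries under the bounded value assumption, and at most $\frac{C_1\sigma}{\epsilon}\log\frac1\delta$ queries under the bounded variance assumption.
\end{lemma}

The second bound is \cite[Theorem 1.1]{KO} with median amplification. As in~\cite{Hu}, controlled calls count as queries in that case. We always run QMC on fresh registers, so runs with given inputs are independent.

\paragraph{Known lower bound.}
We use the next result only to conclude that our upper bounds are optimal.

\begin{lemma}[{\cite[Theorem 3.1]{LLL2}}]\label{lem:known}
There is a universal $c>0$ such that for every $d\ge2$ some compact $A\subseteq\R^d$ has the following property. For every $T\ge1$ and every policy, some bounded value instance on $A$ has $\E[R(T)]\ge c\,d^{3/2}\log(1+T/d^{3/2})$.
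\end{lemma}

\section{Quantum Stochastic Linear Bandits}\label{sect:main}
In this section, we present the algorithm QLinWalk (Algorithm~\ref{alg:walk}) and bound its expected regret. The algorithm is built on an estimation routine that we specify first and construct afterwards.

A \emph{width function} is a continuous map $w\colon A\to(0,1]$. Let $B$ be a positive integer. A \emph{$(B,p)$-estimator} is a procedure that receives a width function $w$, plays some rounds, and returns $\hat\theta\in\R^d$, with two guarantees. First, the actions it plays always satisfy $\sum_t w(x_t)\le B$. Second, with probability at least $1-p$,
\begin{equation}\label{eq:accurate}
|x^\top(\hat\theta-\theta^*)|\le w(x)/16\qquad\text{for all }x\in A.
\end{equation}

In stage $j$, QLinWalk calls the estimator with the current widths $w_j$ and then exploits an action of smallest width. It computes a lower confidence bound $g_j(x)$ on each gap and moves the width towards it. A width may at most double or shrink by a factor of four, and it stays above a floor $\epsilon_j=2^{-j}$. Widths can thus fall faster than the floor, which lets $x^*$ recover after it has been misjudged.

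\begin{algorithm}[ht]
\caption{QLinWalk}\label{alg:walk}
\hspace*{\algorithmicindent}\textbf{Parameters:} a $(B,p)$-estimator
\begin{algorithmic}[1]
\STATE $w_0(x)\gets1$ for all $x\in A$; write $\epsilon_j=2^{-j}$
\FOR{each stage $j=0,1,2,\dots$}
\STATE run the estimator with widths $w_j$ to get $\hat\theta_j$
\STATE play an action $\bar x_j\in\argmin_{x\in A}w_j(x)$ for $B2^j$ rounds
\STATE $g_j(x)\gets\max_{x'\in A}\big(x'^\top\hat\theta_j-w_j(x')/16\big)-\big(x^\top\hat\theta_j+w_j(x)/16\big)$
\STATE $w_{j+1}(x)\gets\max\big\{\epsilon_{j+1},\ w_j(x)/4,\ \min\{1,\,2w_j(x),\,g_j(x)\}\big\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

By induction, each $w_j$ is continuous and
\begin{equation}\label{eq:slow}
\epsilon_j\le w_j(x)\le1,\qquad w_j(x)/4\le w_{j+1}(x)\le2w_j(x).
\end{equation}
Stage $j$ is \emph{successful} if \eqref{eq:accurate} holds for $\hat\theta_j$ and $w_j$. Given the history $\mathcal F_j$ before the stage, it fails with probability at most $p$. For the analysis we let the algorithm run forever.

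Failures can leave a bad action with too small a width, or $x^*$ with too large a width. We measure both effects by the $\mathcal F_j$-measurable quantities
\[
Z_j=\max\Big\{3,\ \max_{x\in A}\frac{\Delta(x)}{w_j(x)},\ \frac{w_j(x^*)}{\epsilon_j}\Big\},\qquad Y_j=\frac{Z_j^2}{9}.
\]
Initially $Z_0=3$ and $Y_0=1$.

\begin{lemma}\label{lem:drift}
For every $j\ge0$:
\begin{enumerate}
\item[(a)] $Y_{j+1}\le16Y_j$, and $Y_{j+1}\le\max\{1,Y_j/4\}$ if stage $j$ is successful;
\item[(b)] the regret of stage $j$ is at most $12BY_j$;
\item[(c)] if $p\le64^{-q}$ for a real number $q\ge1$, then $\E[Y_j^q]\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) From \eqref{eq:slow} and $\epsilon_{j+1}=\epsilon_j/2$ we get $Z_{j+1}\le4Z_j$. Now suppose that the stage is successful. We must show that $Z_{j+1}\le\max\{3,Z_j/2\}$.

The maximum in line 5 lies in $[\mu(x^*)-w_j(x^*)/8,\ \mu(x^*)]$. The subtracted term lies in $[\mu(x),\ \mu(x)+w_j(x)/8]$. Hence
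\begin{equation}\label{eq:gap}
\Delta(x)-\frac{w_j(x)+w_j(x^*)}{8}\le g_j(x)\le\Delta(x).
\end{equation}
In particular $g_j(x^*)\le0$. So $w_{j+1}(x^*)=\max\{\epsilon_{j+1},w_j(x^*)/4\}$, which gives $w_{j+1}(x^*)/\epsilon_{j+1}\le\max\{1,Z_j/2\}$.

For any $x$, line 6 shows that $w_{j+1}(x)$ is at least one of the three numbers $1$, $2w_j(x)$ and $g_j(x)$. In the first case $\Delta(x)/w_{j+1}(x)\le1$. In the second case this ratio is at most $Z_j/2$. In the third case we use $w_j(x)\le4w_{j+1}(x)$ and $w_j(x^*)\le Z_j\epsilon_j\le2Z_jw_{j+1}(x)$ in \eqref{eq:gap} to obtain
\[
\frac{\Delta(x)}{w_{j+1}(x)}\le1+\frac12+\frac{Z_j}{4}=\frac12\Big(3+\frac{Z_j}{2}\Big)\le\max\{3,Z_j/2\}.
\]

(b) The regret in line 3 is at most $Z_j\sum_tw_j(x_t)\le BZ_j$. In line 4 we have
\[
\Delta(\bar x_j)\le Z_jw_j(\bar x_j)\le Z_jw_j(x^*)\le Z_j^2\epsilon_j,
\]
so the regret there is at most $BZ_j^2$. Since $Z_j\ge3$, the total is at most $\frac43BZ_j^2=12BY_j$.

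(c) By (a),
\[
\E[Y_{j+1}^q\mid\mathcal F_j]\le1+(4^{-q}+16^qp)\,Y_j^q\le1+Y_j^q/2.
\]
The claim follows by induction from $Y_0=1$.
\end{proof}

A constant failure probability is therefore enough for a regret bound with a single logarithm.

\begin{lemma}\label{lem:reduction}
With a $(B,1/64)$-estimator, QLinWalk satisfies $\E[R(T)]\le48B\log_2(1+T/B)$ for all $T\ge1$.
\end{lemma}

\begin{proof}
If $T\le B$, then $R(T)\le T\le B\log_2(1+T/B)$. Otherwise let $J=\lceil\log_2(1+T/B)\rceil$, so that $J\le2\log_2(1+T/B)$. By line 4, stages $0,\dots,J-1$ last at least $B(2^J-1)\ge T$ rounds. Gaps are nonnegative, so Lemma~\ref{lem:drift} with $q=1$ gives $\E[R(T)]\le12B\sum_{j<J}\E[Y_j]\le24BJ$.
\end{proof}

It remains to construct an estimator. We choose the actions to query by a known fact about volumetric spanners~\cite{HK,BMV}, and include its short proof.

\begin{lemma}\label{lem:design}
Let $S$ be a compact set spanning $\R^d$ and let $m=2d$. There are $z_1,\dots,z_m\in S$, possibly with repetitions, such that $V=\sum_iz_iz_i^\top$ is invertible and $z^\top V^{-1}z\le1$ for all $z\in S$.
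\end{lemma}

\begin{proof}
Choose the $z_i$ to maximize $\det V$. The maximum is positive. Given $z\in S$, put $z_{m+1}=z$, $V'=V+zz^\top$ and $\tau_i=z_i^\top V'^{-1}z_i$. Then $\sum_{i=1}^{m+1}\tau_i=d$ and $\det(V'-z_iz_i^\top)=(1-\tau_i)\det V'$. By maximality $\tau_{m+1}$ is the smallest $\tau_i$, so $\tau_{m+1}<1/2$. The Sherman--Morrison formula gives $\tau_{m+1}=u/(1+u)$ with $u=z^\top V^{-1}z$. Hence $u<1$.
\end{proof}

Given $w$, apply Lemma~\ref{lem:design} to $S=\{x/w(x):x\in A\}$ and write $z_i=a_i/w(a_i)$ with $a_i\in A$. From estimates $y_i$ of $\mu(a_i)$, form the weighted least squares estimate
\[
\hat\theta=V^{-1}\sum_{i=1}^m\frac{y_i}{w(a_i)}\,z_i .
\]
Put $\xi_i=(y_i-\mu(a_i))/w(a_i)$ and $\alpha_i(x)=x^\top V^{-1}z_i/w(x)$. For every $x\in A$,
\begin{equation}\label{eq:ls}
\frac{x^\top(\hat\theta-\theta^*)}{w(x)}=\sum_{i=1}^m\alpha_i(x)\xi_i,\qquad\sum_{i=1}^m\alpha_i(x)^2=\frac{x^\top V^{-1}x}{w(x)^2}\le1.
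\end{equation}
Thus $\|\xi\|_2\le1/16$ implies \eqref{eq:accurate}. Bounding each $\xi_i$ separately would lose a factor $\log d$ in a union bound. We avoid it by running QMC at several accuracies, with higher confidence at the coarser ones, as in robust phase estimation~\cite{KLY}.

\begin{lemma}\label{lem:estimator}
Under the bounded value assumption, for every $p\in(0,1/2]$ there is a $(B,p)$-estimator with $B=O(d^{3/2}+d\log(1/p))$. Under the bounded variance assumption the same holds with $B$ multiplied by $\sigma$.
\end{lemma}

\begin{proof}
Let $H=\lceil\log_4m\rceil$, $\lambda=2\log(1/p)$ and $r_i=w(a_i)/112$. For $1\le i\le m$ and $0\le k\le H$, compute
\[
v_{i,k}=\mathrm{QMC}(\cO_{a_i},\,2^{-k}r_i,\,\delta_k),\qquad\delta_k=\tfrac14\,8^{k-H}\exp(-\lambda4^{-k}).
\]
Set $y_{i,0}=v_{i,0}$. For $k\ge1$, let $y_{i,k}$ be the projection of $v_{i,k}$ onto the interval with center $y_{i,k-1}$ and radius $2^{-(k-1)}r_i$. Use $y_i=y_{i,H}$ in the least squares estimate.

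The number of queries to $a_i$ is at most
\[
\frac{C_1}{r_i}\sum_{k=0}^H2^k\big(\log4+(H-k)\log8+\lambda4^{-k}\big)=O\Big(\frac{2^H+\lambda}{w(a_i)}\Big),
\]
or $\sigma$ times this under bounded variance. Since $2^H\le2\sqrt m$, multiplying by $w(a_i)$ and summing over $i$ gives the claimed $B$.

Let $I_{i,k}$ be the indicator of $|v_{i,k}-\mu(a_i)|>2^{-k}r_i$, and let $X=\sum_{i,k}4^{-k}I_{i,k}$. The indicators are independent. Using $e^s-1\le se^s$ and $m\le4^H$, we get
\[
\log\E[e^{\lambda X}]\le m\sum_{k=0}^H\delta_k\,\lambda4^{-k}\exp(\lambda4^{-k})\le\frac\lambda4\sum_{k=0}^H2^{k-H}\le\frac\lambda2.
\]
Therefore $\Pr(X\ge1)\le e^{-\lambda/2}=p$.

Suppose that $X<1$. Then $I_{i,0}=0$ for all $i$. If $I_{i,0}=\dots=I_{i,k}=0$, induction gives $|y_{i,k}-\mu(a_i)|\le2^{-k}r_i$, because each projection so far is onto an interval containing $\mu(a_i)$. The later steps move the estimate by at most $2\cdot2^{-k}r_i$ in total, so $|y_i-\mu(a_i)|\le3\cdot2^{-k}r_i$. Taking the largest such $k$ for each $i$ yields
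\[
\sum_{i=1}^m\frac{(y_i-\mu(a_i))^2}{r_i^2}\le9\sum_{i=1}^m\Big(4^{-H}+\sum_{k=1}^H4^{-(k-1)}I_{i,k}\Big)\le9+36X<49.
\]
Hence $\|\xi\|_2\le7/112=1/16$, and \eqref{eq:accurate} follows from \eqref{eq:ls}.
\end{proof}

\begin{theorem}\label{thm:main}
Under the bounded value assumption, for every compact $A\subseteq\R^d$, QLinWalk with the estimator of Lemma~\ref{lem:estimator} and $p=1/64$ satisfies
\[
\E[R(T)]=O\Big(d^{3/2}\log\Big(1+\frac{T}{d^{3/2}}\Big)\Big)\qquad\text{for all }T\ge1.
\]
Consequently, for all $d\ge2$ and $T\ge1$, the minimax expected regret of QSLB, in the worst case over action sets, is $\Theta(d^{3/2}\log(1+T/d^{3/2}))$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:estimator} lets us take $B=\lceil Cd^{3/2}\rceil$ for a universal $C\ge1$. The upper bound follows from Lemma~\ref{lem:reduction}, and the lower bound is Lemma~\ref{lem:known}.
\end{proof}

Passing to bounded variance costs no further logarithm.

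\begin{theorem}\label{thm:var}
Under the bounded variance assumption, the same algorithm satisfies
\[
\E[R(T)]=O\Big(\sigma d^{3/2}\log\Big(1+\frac{T}{\sigma d^{3/2}}\Big)\Big)\qquad\text{for all }T\ge1.
\]
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:reduction} and~\ref{lem:estimator} with $B=\lceil C\sigma d^{3/2}\rceil$.
\end{proof}

\section{QSLB with Finite Action Sets}
In this section, $|A|=K$ and rewards have bounded values. If the errors $\xi_i$ are centered, they partly cancel in \eqref{eq:ls}. Liu, Li and Lui~\cite{LLL1,LLL2} introduced this use of unbiased estimates, and~\cite{LLL2} obtains them from the phase estimation method of~\cite{vA}. We use a version of that method whose error, outside a rare event, is sub-Gaussian at a scale well below its range.

\begin{lemma}\label{lem:unbiased}
Let $M\ge6$ and $\ell\ge1$ be integers. With at most $2\ell M$ queries to $\cO_x$ and $\cO_x^\dagger$ one can produce an estimate $y$ whose law is a mixture of two distributions. The first has weight at least $1-4\pi\cdot4^{-\ell}$, and under it
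\[
\E\big[e^{s(y-\mu(x))}\big]\le\exp\Big(\frac{C_2s^2}{\ell M^2}\Big)\qquad\text{for all }s\in\R,
\]
where $C_2$ is universal.
\end{lemma}

\begin{proof}
Let $U$ apply $\cO_x$ and then rotate a new qubit to $\sqrt{1-r}\,|0\rangle+\sqrt r\,|1\rangle$, where $r$ is the content of the reward register. Let $F$ flip the sign when this qubit is $1$, and put $Q=U(2|0\rangle\langle0|-I)U^\dagger F$. By the standard analysis of amplitude estimation~\cite{BHMT}, $U|0\rangle$ is a combination of eigenvectors of $Q$ with eigenvalues $e^{\pm i\phi}$, where $\cos\phi=1-2\mu(x)$. A controlled $Q$ costs two ordinary queries, since only the two reflections need the control.

Let $N=\ell(M-1)$, and let $(c_0,\dots,c_N)$ be the coefficient vector of $(1+z+\dots+z^{M-1})^\ell$, scaled to unit length. Prepare $\sum_kc_k|k\rangle Q^kU|0\rangle$ with $2N+1$ queries. Measure the first register with the POVM $|v_a\rangle\langle v_a|\,da/2\pi$, where $|v_a\rangle=\sum_ke^{ika}|k\rangle$ and $a\in[-\pi,\pi]$. On an eigenvector with phase $\pm\phi$, the outcome has density $|\sum_kc_ke^{ik(\pm\phi-a)}|^2/2\pi$. Therefore $\cos a$ has the law of $\cos(\phi+u)$, where $u\in[-\pi,\pi]$ has the even density proportional to $D(u)^{2\ell}$, with
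\[
D(u)=\frac{\sin(Mu/2)}{M\sin(u/2)}=\frac1M\sum_{k=0}^{M-1}\cos\Big(\Big(k-\frac{M-1}2\Big)u\Big).
\]

We have $1-t^2/2\le\cos t\le1-t^2/5$ for $|t|\le\pi$, and the numbers $k-(M-1)/2$ have mean square $(M^2-1)/12$. So for $|u|\le2\pi/M$,
\[
\max\{0,\,1-M^2u^2/24\}\le D(u)\le e^{-M^2u^2/80}.
\]
By the lower bound, the integral of $D^{2\ell}$ over $|u|\le1/(M\sqrt\ell)$ is at least $1/(M\sqrt\ell)$. For $2\pi/M<|u|\le\pi$ we have $|D(u)|\le\pi/(M|u|)$. Hence the event $G=\{|u|\le2\pi/M\}$ satisfies
\[
\Pr(G^c)\le2M\sqrt\ell\int_{2\pi/M}^\infty\Big(\frac{\pi}{Mu}\Big)^{2\ell}du=\frac{4\pi\sqrt\ell}{2\ell-1}\,4^{-\ell}\le4\pi\cdot4^{-\ell}.
\]
Conditioned on $G$, the variable $M\sqrt\ell\,u$ has density at most $e^{-t^2/40}$ at each point $t$.

The number $\rho=\E[\cos u\mid G]$ depends only on $M$ and $\ell$, and $\rho\ge1/2$ because $M\ge6$. Output $y=(1-\rho^{-1}\cos a)/2$. By symmetry $\E[\cos(\phi+u)\mid G]=\rho\cos\phi$, so $\E[y\mid G]=\mu(x)$. Since cosine is $1$-Lipschitz, $|y-\mu(x)|\le|u|+\E[|u|\mid G]$. Given $G$, the variable $M\sqrt\ell\,(y-\mu(x))$ is thus centered and has Gaussian tails with universal constants. This gives the stated bound on its moment generating function.
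\end{proof}

\begin{theorem}\label{thm:finite}
Under the bounded value assumption, if $|A|=K$, then QLinWalk with a suitable estimator satisfies, for all $T\ge1$,
\[
\E[R(T)]=O\Big(d\min\big\{\sqrt d,\ \sqrt{\log(2K)\log(2d)}\big\}\log(1+T/d)\Big).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} covers the first term of the minimum. For the second, obtain the $y_i$ in \eqref{eq:ls} from independent runs of Lemma~\ref{lem:unbiased} with
\[
\ell=6+\lceil\log_4d\rceil,\qquad M_i=\Big\lceil\frac{C_3}{w(a_i)}\sqrt{\frac{\log(2K)}{\ell}}\,\Big\rceil,
\]
where $C_3$ is a large constant. Since $K\ge d$, the expression inside the ceiling is at least $6$. Thus
\[
\sum_tw(x_t)\le\sum_{i=1}^{2d}2\ell M_iw(a_i)=O\big(d\sqrt{\log(2K)\log(2d)}\big).
\]

Except with probability $8\pi d\,4^{-\ell}\le1/128$, all $2d$ estimates come from the first mixture component. Conditioned on this, the $\xi_i$ remain independent. By \eqref{eq:ls}, for each $x$,
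\[
\E\Big[\exp\Big(s\sum_i\alpha_i(x)\xi_i\Big)\Big]\le\exp\Big(\frac{C_2s^2}{C_3^2\log(2K)}\Big).
\]
A Chernoff bound and a union bound show that \eqref{eq:accurate} then fails with probability at most $2K\exp(-C_3^2\log(2K)/(1024C_2))$. This is at most $1/128$ for large $C_3$. We have built a $(B,1/64)$-estimator with $B=O(d\sqrt{\log(2K)\log(2d)})$, and Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\section{QSLB with High-Probability Guarantees}
In this section, rewards have bounded values and the learner knows $T$ and $\delta$. Over $J$ stages, the regret of QLinWalk exceeds its typical order essentially only when about $\log J$ failures occur close together. Each stage therefore needs to supply only a $1/\log J$ fraction of the confidence $\log(1/\delta)$.

\begin{theorem}\label{thm:hp}
Let $T\ge16$ and $\delta\in(0,1/2]$. Put $J=\lceil\log_2(1+T)\rceil$ and $q=2+2\log(3/\delta)/\log J$. With probability at least $1-\delta$, QLinWalk with the estimator of Lemma~\ref{lem:estimator} and $p=64^{-q}$ satisfies
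\[
R(T)=O\Big(d^{3/2}\log T+d\,\frac{\log T}{\log\log T}\,\log\frac1\delta\Big).
\]
\end{theorem}

\begin{proof}
The first $J$ stages cover $T$ rounds, so $R(T)\le12B\Sigma$ with $\Sigma=\sum_{j<J}Y_j$. Let $I_j$ indicate that stage $j$ fails. Lemma~\ref{lem:drift}(a) gives $Y_{j+1}\le1+Y_j/4+16I_jY_j$. Summing over $j$,
\begin{equation}\label{eq:sum}
\Sigma\le J+\Sigma/4+16\sum_{j<J}I_jY_j.
\end{equation}
By Lemma~\ref{lem:drift}(c) and Markov's inequality, $\Pr(\max_{j<J}Y_j>\sqrt J)\le2J^{1-q/2}$.

Let $\tilde Y_j=\min\{Y_j,\sqrt J\}$ and $s=q/\sqrt J$. Then $s\tilde Y_j\le q$, and $pe^q\le1/64$ because $q\ge2$. Hence
\[
\E\big[e^{sI_j\tilde Y_j}\mid\mathcal F_j\big]\le1+pe^qs\tilde Y_j\le e^{s\tilde Y_j/64}.
\]
Iterating this bound and applying Markov's inequality gives
\[
\Pr\Big(\sum_{j<J}(I_j-1/64)\tilde Y_j>J\Big)\le e^{-q\sqrt J}\le J^{-q/2}.
\]
The two bad events have total probability at most $3J^{1-q/2}=\delta$. Outside them $\sum_{j<J}I_jY_j\le\Sigma/64+J$, and \eqref{eq:sum} gives $\Sigma\le34J$. Thus $R(T)\le408BJ$ with $B=O(d^{3/2}+dq)$, which is the claimed bound.
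\end{proof}

We next show that the second term is necessary, including its $\log\log T$ factor. As in~\cite{LLL1,Hu}, we test one instance against an interval of alternatives. Our action set places about $\log T/\log\log T$ such tests along each coordinate, at time scales so far apart that later tests cannot help earlier ones. Each alternative changes several actions by different amounts, so we replace the polynomial method of those papers by analytic continuation.

We use the two-constants theorem~\cite[Section 4.3]{Ransford} in the following form. There is a universal $\gamma\in(0,1)$, the harmonic measure at $0$ of the slit $[3/2,2]$ in the disk $|z|<3$, such that every $f$ holomorphic near the closed disk satisfies
\begin{equation}\label{eq:two}
|f(0)|\le\Big(\max_{z\in[3/2,2]}|f(z)|\Big)^{\gamma}\Big(\max_{|z|\le3}|f(z)|\Big)^{1-\gamma}.
\end{equation}

\begin{theorem}\label{thm:lower}
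There are universal constants $c,\delta_0,T_0>0$ such that the following holds. Let $d\ge2$, $T\ge T_0$, $\delta\le\delta_0$ and $d\log(1/\delta)\le\sqrt T$. There is a finite $A\subseteq\R^d$ such that, if a policy satisfies $\Pr(R(T)>R)\le\delta$ on every bounded value instance on $A$, then
\[
R\ge c\,d\,\frac{\log T}{\log\log T}\,\log\frac1\delta.
\]
This holds even if controlled queries are allowed.
\end{theorem}

\begin{proof}
Let $n=d-1$ and $J=\lfloor\log T/(4\log\log T)\rfloor$. Then $J^J\le T^{1/4}$, and $J\ge56$ if $T_0$ is large. Let $\delta_0=4^{-1/\gamma}\le1/4$. It suffices to prove $R=\Omega(dJ\log(1/\delta))$ for positive integers $R$, since for large $T_0$ rounding affects only $c$. If $6RJ^J>T$, then $R>T^{3/4}/6\ge dJ\log(1/\delta)/6$ and we are done. So assume $6RJ^J\le T$. For $1\le k\le J$ put
\[
\Delta_k=J^{-k},\qquad t_k=6R/\Delta_k\le T.
\]

\emph{The instances.} Let $e_0,\dots,e_n$ be the standard basis. The actions are $e_0/2$ and
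\[
x_{i,l}=(1/2-\Delta_l)\,e_0+2^l\Delta_l\,e_i,\qquad1\le i\le n,\quad1\le l\le J.
\]
The null instance has $\theta^*=e_0$. In it $e_0/2$ is optimal and $x_{i,l}$ has gap $\Delta_l$. The alternative $(i,k,z)$, for $z\in[3/2,2]$, has $\theta^*=e_0+z2^{-k}e_i$. It changes only the means of $x_{i,1},\dots,x_{i,J}$, which become
\begin{equation}\label{eq:means}
\mu_l(z)=1/2-\Delta_l+z\,2^{l-k}\Delta_l.
\end{equation}
The value $z=0$ recovers the null instance. For all complex $|z|\le3$ we have $|\mu_l(z)-1/2|\le4\Delta_1\le1/4$.

For $z\in[3/2,2]$ we have $\mu_k(z)\ge1/2+\Delta_k/2$. Also $\mu_l(z)\le1/2$ for $l<k$, and $\mu_l(z)\le1/2+4\Delta_k/J$ for $l>k$. So in this alternative every action other than $x_{i,k}$ has gap at least $\Delta_k/4$.

Rewards are Bernoulli. The oracle for mean $\mu$ applies
\[
\begin{pmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix},\qquad\varphi=\varphi(\mu)=\frac\pi4+\frac12\arcsin(2\mu-1),
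\]
to the sample qubit and then copies that qubit to the reward qubit by a CNOT. Note that $\sin^2\varphi(\mu)=\mu$.

\emph{A test that receives few queries.} Let $N_{i,l}(t)$ count the plays of $x_{i,l}$ in the first $t$ rounds, and define
\[
W_{i,k}=\sum_{l=1}^J2^{l-k}\Delta_lN_{i,l}(t_k).
\]
Consider $\sum_{i,k}W_{i,k}$ in the null instance. The terms with $l\le k$ add up to at most $2R(T)$. For $l>k$ we have $2^{l-k}\Delta_l\le2\Delta_k/J$, so those terms add up to at most $\sum_k2\Delta_kt_k/J=12R$. With probability at least $3/4$ the whole sum is therefore at most $14R$. In that case at least three quarters of the $nJ$ pairs satisfy
\[
W_{i,k}\le W:=\frac{56R}{nJ}.
\]
By averaging, we can fix a pair $(i,k)$ for which the event $\mathcal E=\{W_{i,k}\le W\}$ has probability at least $1/2$ in the null instance.

On $\mathcal E$ we have $N_{i,k}(t_k)\le W/\Delta_k\le R/\Delta_k$, so at least $5R/\Delta_k$ rounds go to other actions. In the alternative $(i,k,z)$ this causes regret at least $5R/4>R$. Hence $\mathcal E$ has probability at most $\delta$ for every $z\in[3/2,2]$.

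\emph{Analytic continuation.} Let $h=(h_1,\dots,h_{t_k})$ record the action and the type of query in each of the first $t_k$ rounds. The event $\mathcal E$ depends only on $h$. After purifying all other randomness and measurements, the probability of $h$ is $\|\psi_h(z)\|^2$, where
\[
\psi_h(z)=Q_{h_{t_k}}(z)F_{t_k,h_{t_k}}\cdots Q_{h_1}(z)F_{1,h_1}\psi_0.
\]
Here $Q_a(z)$ is the query operator for choice $a$. The unit vector $\psi_0$ and the operators $F_{t,a}$ do not depend on $z$, and $\sum_aF_{t,a}^\dagger F_{t,a}=I$.

The function $\varphi$ is holomorphic for $|\mu-1/2|<1/2$, and $|\varphi'|\le2$ for $|\mu-1/2|\le1/4$. So each $Q_a(z)$ extends holomorphically to a neighborhood of $|z|\le3$, where inverse queries use the angle $-\varphi$. A rotation by a complex angle $\varphi$ has norm $e^{|\mathrm{Im}\,\varphi|}$. Since $\varphi(\mu_l(0))$ is real, \eqref{eq:means} shows that any query to $x_{i,l}$ has norm at most $\exp(6\cdot2^{l-k}\Delta_l)$ on this disk. All other queries remain unitary. Dividing each query by its bound makes it a contraction, so induction on the rounds gives
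\[
\sum_he^{-12W_{i,k}(h)}\|\psi_h(z)\|^2\le1\qquad(|z|\le3).
\]

The function $f(z)=\sum_{h\in\mathcal E}\langle\psi_h(\bar z)|\psi_h(z)\rangle$ is holomorphic and equals the probability of $\mathcal E$ for real $z$. By the last display and Cauchy--Schwarz, $|f(z)|\le e^{12W}$ on the disk. Now \eqref{eq:two} gives $1/2\le\delta^\gamma e^{12W}$. Since $\delta\le\delta_0$, it follows that $12W\ge\frac\gamma2\log(1/\delta)$. Thus $R=nJW/56=\Omega(dJ\log(1/\delta))$.
\end{proof}

\begin{corollary}\label{cor:hp}
Let $d\ge2$, let $T$ exceed a universal constant, and suppose that $\delta\le1/T$ and $d\log(1/\delta)\le\sqrt T$. In the worst case over action sets, the smallest regret that a policy can guarantee with probability $1-\delta$ is
\[
\Theta\Big(d^{3/2}\log T+d\,\frac{\log T}{\log\log T}\,\log\frac1\delta\Big).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:hp} gives the upper bound, and Theorem~\ref{thm:lower} shows that the second term is necessary. A guarantee $R$ with $\delta\le1/T$ implies $\E[R(T)]\le R+1$. Since $d^{3/2}\le T^{3/4}$, Lemma~\ref{lem:known} then shows that the first term is necessary too. The larger of the two terms is at least half their sum.
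\end{proof}

For fixed $d\ge2$, the optimal regret is thus $\Theta(\log T)$ in expectation and $\Theta(\log^2T/\log\log T)$ with probability $1-1/T$.

\section{Conclusion}
We showed that the minimax expected regret of QSLB is $\Theta(d^{3/2}\log(1+T/d^{3/2}))$, by giving an algorithm that meets the lower bound of~\cite{LLL2}. We also improved the bounds for bounded variance and for finite action sets, and found the optimal high-probability rate in the range of Corollary~\ref{cor:hp}.

Three questions remain. First, for $K$ actions Theorem~\ref{thm:finite} has the optimal dependence on $T$, but it exceeds the lower bound $\Omega(d\log(1+T/d))$ of~\cite{LLL1} by a factor of up to $\sqrt{\log K\log d}$. Second, we have not shown that the first term of Theorem~\ref{thm:hp} is necessary when $\delta$ is much larger than $1/T$. Third, our results concern regret only. QLinWalk solves nonconvex problems over $A$, and it would be useful to attain the same regret in polynomial time from a linear optimization oracle.

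\end{document}
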